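\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the click-fraud equilibrium under pro-rata revenue sharing:\\
a short algebraic proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the click-fraud game of Yu (2026), artists buy fake streams at a common unit
cost and are paid pro-rata, and no artist holds all real streams. Yu shows that
honesty is strictly dominant under weak fraud technology, and that strong
technology produces a unique pure Nash equilibrium in which the smallest artists
cheat and total fraud is bounded. We prove these results in full from one payoff
identity and the quadratic formula. The key is that Yu's formula for total
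streams, evaluated at an arbitrary set of artists, is largest at the set of
those who cheat. This gives existence, uniqueness and the formula in a single
step, and identifies the cheaters from the primitives. The proof needs no
derivative, fixed-point theorem or intermediate value argument.
\end{abstract}

\section{Introduction}

A streaming platform that pays pro-rata divides its royalty pool in proportion
to streams. An artist may therefore profit from opening fake accounts that play
her own music. \citet{dimont2018} counts this among the reasons to adopt
user-centric payment, and \citet{bergantinos2025} and \citet{ghosh2025}
formulate axioms against manipulation that pro-rata violates.

\citet{yu2026} asks how much fraud occurs in equilibrium when each fake account
can generate only a limited number of undetected streams. The main result is a
dichotomy. Up to an explicit level of fraud technology, honesty is strictly
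dominant for everyone (Yu's Theorem~1). Beyond it, there is exactly one pure
equilibrium, in which the smallest artists raise their streams to a common
level, and total streams obey a square-root formula and an upper bound (Yu's
Theorem~2, with Lemma~2 and Proposition~1). The second half takes most of the
work, with separate arguments for existence, uniqueness, the presence of fraud,
the set of cheaters, the formula and the bound.

This paper gives one short argument for all six. Each set $A$ of artists has a
candidate total $r(A)$, obtained by imposing indifference at the margin on the
members of $A$ and honesty on the rest. We show that under strong technology the
equilibrium condition says exactly that total streams equal the largest
candidate. A finite list has one largest value, so the equilibrium exists and is
unique. The candidate of a single artist shows that fraud occurs, and the
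candidate of all artists shows that the upper bound is sharp. The dominance
result follows from the same payoff identity that gives the equilibrium
condition.

The game is a lottery contest with head starts, and its equilibrium structure is
not new here. \citet{franke2018} study a more general contest with head starts
and biases. Reducing a contest to one equation in the aggregate is the method of
\citet{szidarovszky1997} and \citet{cornes2005}, and we use that reduction. The
simplest earlier proofs known to us solve the equation by showing that a sum of
share functions is continuous and decreasing; a recent concise version, without
head starts, is Lemma~1 of \citet{diaz2026}. We replace that step by a maximum
over subsets. This device is borrowed from water-filling, where the threshold
for projecting onto a simplex is the largest of the thresholds computed from
subsets of coordinates \citep[see][]{condat2016}. The contribution is to apply
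it to the quadratics that head starts produce, so that deriving the formula also
proves existence and uniqueness. No result of these papers is used in the
proofs.

Section~\ref{sec:model} recalls the game and states the payoff identity.
Sections~\ref{sec:weak} and~\ref{sec:strong} treat weak and strong technology.
Section~\ref{sec:discussion} compares the proof with earlier ones and covers
weighted rules, and Section~\ref{sec:conclusion} concludes. Proofs are in
Appendix~\ref{apx}.

\section{Model}\label{sec:model}

We use the model of \citet{yu2026}. There are $m$ users, who each pay $1$ and
play $\overline\lambda>0$ streams on average. A fraction $\beta\in(0,1)$ of
revenue goes to a set $N$ of $n$ artists. Artist $i$ has a share $d_i\in[0,1)$
of real streams, with $\sum_i d_i=1$. Hence $n\ge2$, and the smallest share
$d_{\min}$ is at most $1/2$. The largest share is $d_{\max}$, and
$d(A)=\sum_{i\in A}d_i$ for $A\subseteq N$.

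Artist $i$ buys $x_i\ge0$ fake users at unit cost $\delta>1$. Each pays the
subscription and plays her music $\lambda_0>0$ times. Her net gain is
\[
 \frac{m\overline\lambda d_i+\lambda_0x_i}
      {m\overline\lambda+\lambda_0\sum_jx_j}
 \Big(m+\sum_jx_j\Big)\beta-\delta x_i .
\]
Put
\[
 \xi=\frac{\delta-\beta}{\beta},\qquad
 V=\frac{\lambda_0-\overline\lambda}{\xi\overline\lambda},\qquad
 t_i=\frac{\lambda_0x_i}{m\overline\lambda},\qquad
 s=1+\sum_jt_j .
\]
We call $s$, the ratio of all streams to real streams, the \emph{total} of the
profile $t$. Multiplying payoffs by
$\lambda_0/[m\overline\lambda(\delta-\beta)]>0$ turns the royalty pool into
$V+s/\xi$ and the cost into $(1+1/\xi)t_i$. So artist $i$ chooses $t_i\ge0$ to
maximize
\begin{equation}\label{eq:u}
 u_i(t)=V\,\frac{d_i+t_i}{s}-t_i+\frac{d_i}{\xi}.
\end{equation}
Throughout, equilibrium means Nash equilibrium in pure strategies. The gain from
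any deviation factors as follows.

\begin{lemma}\label{lem:gain}
Let $t$ be a profile with total $s$, and put $g_i=V(s-d_i-t_i)/s-s$. For every
$z\ge-t_i$,
\begin{equation}\label{eq:gain}
 u_i(t_i+z,t_{-i})-u_i(t)=\frac{z\,(g_i-z)}{s+z}.
\end{equation}
Consequently, $t_i$ is a best response to $t_{-i}$ if and only if $g_i\le0$,
with equality when $t_i>0$. It is then the only best response.
\end{lemma}

\section{Case 1: Weak fraud technology}\label{sec:weak}

The technology is \emph{weak} if
\begin{equation}\label{eq:weak}
 V\le\frac1{1-d_{\min}},\qquad\text{equivalently}\qquad
 \lambda_0\le\overline\lambda\Big(1+\frac{\xi}{1-d_{\min}}\Big),
\end{equation}
and \emph{strong} otherwise. Let $h(d)=1/(1-d)$ for $d\le1/2$ and $h(d)=4d$ for
$d>1/2$.

\begin{theorem}\label{thm:weak}
Honesty, $t_i=0$, is strictly dominant for artist $i$ if and only if
$V\le h(d_i)$. The profile $\mathbf 0$ is a dominant strategy equilibrium, in
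either the strict or the weak sense, if and only if the technology is weak.
\end{theorem}

These are Yu's Lemma~1 and Theorem~1. The function $h$ arises because $h(d_i)$
is the minimum of $s^2/(s-d_i)$ over all totals $s\ge1$ that the other artists
can bring about.

\section{Case 2: Strong fraud technology}\label{sec:strong}

Strong technology implies $V>1$. Define $r(\varnothing)=1$ and, for a set
$A\subseteq N$ with $k\ge1$ members,
\begin{equation}\label{eq:r}
 r(A)=\frac{k-1}{2k}V+
 \sqrt{\Big(\frac{k-1}{2k}V\Big)^2+\frac{1-d(A)}{k}V}.
\end{equation}
Let
\[
 s^*=\max_{A\subseteq N}r(A),\qquad d^*=s^*-\frac{(s^*)^2}{V}.
\]
Both numbers are computed from $V$ and the real shares alone.

\begin{theorem}\label{thm:strong}
Under strong technology the game has exactly one pure Nash equilibrium, namely
\[
 t_i^*=\max\{d^*-d_i,\,0\}\qquad(i\in N).
\]
The set of cheaters $N^d=\{i:d_i<d^*\}$ is non-empty. With $T^*=\sum_it_i^*$:
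\begin{enumerate}[label=(\alph*)]
 \item $d_i+t_i^*=d^*$ for every $i\in N^d$;
 \item $1+T^*=s^*=r(N^d)$;
 \item $\frac{n-1}{n}V\le1+T^*<V$.
\end{enumerate}
\end{theorem}

This contains Yu's Lemma~2, Theorem~2 and Proposition~1. In particular,
$1+T^*=r(N^d)$ is Yu's square-root formula. The lower bound in (c) shows that,
for fixed $V>1$, no constant below $V$ bounds the total on all platforms: take
equal shares and let $n$ grow.

Yu's formula requires $N^d$ as an input. The maximum supplies it, and only $n$
candidates need to be compared.

\begin{corollary}\label{cor}
Suppose the technology is strong.
\begin{enumerate}[label=(\alph*)]
 \item $N^d$ is the smallest set that maximizes $r$. If
 $d_1\le\dots\le d_n$, then $s^*=\max_{1\le k\le n}r(\{1,\dots,k\})$.
 \item The cutoff satisfies $d^*=(d(N^d)+T^*)/|N^d|$.
 \item All artists cheat if and only if $d_{\max}<\frac{n-1}{n^2}V$.
\end{enumerate}
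\end{corollary}

Parts (b) and (c) are Yu's Corollaries~2 and~1. For an example, take
$d=(0.1,0.3,0.6)$ and $V=2$. The three candidates are approximately $1.342$,
$1.422$ and $1.333$. The second is largest, so the two smallest artists cheat,
up to the level $d^*\approx0.411$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

Yu proves existence by concavity, a truncation of the strategy sets and a
fixed-point theorem. Uniqueness uses share functions defined piecewise. A
deviation argument excludes the honest profile, a further lemma orders the
cheaters, and a quadratic gives the formula. The sharp bound is obtained by
differentiating an envelope of that formula in the number of cheaters.

The share-function method allows a shorter proof than this, and is the fairer
benchmark. It derives equation \eqref{eq:total} below from concavity and
first-order conditions, and rewrites it as
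\[
 \sum_{i\in N}\max\Big\{\frac{d_i}{s},\,1-\frac sV\Big\}=1 .
\]
It then checks that the left side is continuous and strictly decreasing,
evaluates it at two endpoints, and applies the intermediate value theorem. This
gives existence and uniqueness. To reach Theorem~\ref{thm:strong}(b), it must
still solve the quadratic.

Our proof keeps the quadratic, which the statement itself demands, and drops the
analysis of share functions. In its place is the observation that a sum of
pairwise maxima is a maximum over subsets. Identity \eqref{eq:gain} replaces
concavity and the first-order conditions. The price is generality: the argument
relies on linear costs, whereas share functions also handle nonlinear contest
technologies.

\subsection{Weighted rules}

Yu also considers paying a fraction $\alpha\in(0,1]$ of the pool pro-rata and
the rest by the user-centric rule. Under the latter, a fake user returns $\beta$
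and costs $\delta$, so the rescaled payoff is $-t_i$ plus a constant. The mixed
rule therefore gives \eqref{eq:u} with $\alpha V$ in place of $V$, up to an
additive constant, and all results above hold after this substitution. In
particular, honesty is strictly dominant for all artists if and only if
$\alpha V(1-d_{\min})\le1$, which is Yu's Theorem~3.

\section{Concluding remarks}\label{sec:conclusion}

Under strong fraud technology, the equilibrium total in Yu's game is the largest
of finitely many explicit numbers. The uniqueness of the pure equilibrium, the
identity of the cheaters and the bound on fraud are all read from this fact. We
have not revisited Yu's fairness comparison or the analysis of eligibility
thresholds.

\begin{thebibliography}{9}

\bibitem[Berganti\~nos and Moreno-Ternero(2025)]{bergantinos2025}
Berganti\~nos, G. and J.~D. Moreno-Ternero (2025): ``Revenue sharing at music
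streaming platforms,'' \emph{Management Science}, 71, 8319--8335.

\bibitem[Condat(2016)]{condat2016}
Condat, L. (2016): ``Fast projection onto the simplex and the $\ell_1$ ball,''
\emph{Mathematical Programming}, 158, 575--585.

\bibitem[Cornes and Hartley(2005)]{cornes2005}
Cornes, R. and R. Hartley (2005): ``Asymmetric contests with general
technologies,'' \emph{Economic Theory}, 26, 923--946.

\bibitem[D\'iaz-Garc\'ia et~al.(2026)]{diaz2026}
D\'iaz-Garc\'ia, G., K. Paarporn, and J.~R. Marden (2026): ``Incentive design in
competitive resource allocation: Exploiting valuation asymmetry in Tullock
contests,'' arXiv:2605.07045.

\bibitem[Dimont(2018)]{dimont2018}
Dimont, J. (2018): ``Royalty inequity: Why music streaming services should
switch to a per-subscriber model,'' \emph{Hastings Law Journal}, 69, 675.

\bibitem[Franke et~al.(2018)]{franke2018}
Franke, J., W. Leininger, and C. Wasser (2018): ``Optimal favoritism in all-pay
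auctions and lottery contests,'' \emph{European Economic Review}, 104, 22--37.

\bibitem[Ghosh et~al.(2025)]{ghosh2025}
Ghosh, A., T.~Y. Neoh, N. Teh, and G. Tyrovolas (2025): ``Fraud-proof revenue
division on subscription platforms,'' in \emph{Forty-second International
Conference on Machine Learning}.

\bibitem[Szidarovszky and Okuguchi(1997)]{szidarovszky1997}
Szidarovszky, F. and K. Okuguchi (1997): ``On the existence and uniqueness of
pure Nash equilibrium in rent-seeking games,'' \emph{Games and Economic
Behavior}, 18, 135--140.

\bibitem[Yu(2026)]{yu2026}
Yu, H. (2026): ``On click-fraud under pro-rata revenue sharing rule,''
arXiv:2601.09573.

\end{thebibliography}

\appendix
\section{Proofs}\label{apx}

\subsection{Proof of Lemma \ref{lem:gain}}

With $y=d_i+t_i$, the gain is
\[
 V\Big(\frac{y+z}{s+z}-\frac ys\Big)-z
 =\frac{z}{s+z}\Big(\frac{V(s-y)}{s}-s-z\Big),
\]
which is \eqref{eq:gain}. Since $s+z\ge1$, a deviation is profitable exactly
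when $z$ lies strictly between $0$ and $g_i$. Such a $z\ge-t_i$ exists exactly
when $g_i>0$, or $g_i<0<t_i$. Otherwise $zg_i\le0$ for every feasible $z$, so
every $z\ne0$ is a strict loss. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

When $t_i=0$, the other artists can produce any total $s\ge1$. By
Lemma~\ref{lem:gain}, honesty is dominant for $i$, in either sense, if and only
if $V\le s^2/(s-d_i)$ for all $s\ge1$. The minimum of $s^2/(s-d)$ over $s\ge1$
is $h(d)$, because
\begin{align*}
 (1-d)s^2-(s-d)&=(s-1)\big((1-d)s-d\big)\ge0 &&\text{if }d\le\tfrac12,\\
 s^2-4d(s-d)&=(s-2d)^2\ge0 &&\text{if }d>\tfrac12,
\end{align*}
with equality at $s=1$ and $s=2d$ respectively. As $h$ is increasing and
$d_{\min}\le1/2$, the conditions $V\le h(d_i)$ all hold exactly when
\eqref{eq:weak} does. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

Put $c(s)=s-s^2/V$, so that $g_i=(V/s)\,(c(s)-d_i-t_i)$. By
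Lemma~\ref{lem:gain}, a profile with total $s$ is an equilibrium if and only if
\begin{equation}\label{eq:level}
 d_i+t_i=\max\{d_i,c(s)\}\qquad\text{for all }i.
\end{equation}
Summing gives
\begin{equation}\label{eq:total}
 s=\sum_{i\in N}\max\{d_i,c(s)\}.
\end{equation}
Conversely, a solution $s>0$ of \eqref{eq:total} defines through
\eqref{eq:level} a non-negative profile with total $s$. So equilibria correspond
one-to-one to positive solutions of \eqref{eq:total}.

For $A\subseteq N$, take $c(s)$ in the terms $i\in A$ of the sum and $d_i$ in
the others. Subtracting the result from $s$ gives
\[
 q_A(s)=\frac{|A|}{V}s^2-(|A|-1)s-(1-d(A)).
\]
Thus \eqref{eq:total} says $\min_Aq_A(s)=0$, and the minimum is attained at
$A=\{i:d_i<c(s)\}$. For $s>0$, \emph{$q_A(s)$ has the sign of $s-r(A)$}. Indeed
$q_\varnothing(s)=s-1$, and every other $q_A$ is a quadratic with positive
leading coefficient whose roots are $r(A)$ and a non-positive number, obtained
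by negating the square root in \eqref{eq:r}. Hence, for $s>0$,
\[
 \min_Aq_A(s)=0\iff\min_A\big(s-r(A)\big)=0\iff s=s^*.
\]
Since $s^*\ge1$, there is exactly one equilibrium. Its total is $s^*$, and
\eqref{eq:level} gives $t^*$, $N^d$ and (a). The minimum at $s^*$ is attained by
$N^d$, so $q_{N^d}(s^*)=0$, which is (b).

For an artist $i$ with the smallest share,
$s^*\ge r(\{i\})=\sqrt{(1-d_{\min})V}>1$, so someone cheats. Then
$c(s^*)=d^*>d_{\min}\ge0$, which means $s^*<V$. Finally,
$s^*\ge r(N)=\frac{n-1}{n}V$. This proves (c). \qed

\subsection{Proof of Corollary \ref{cor}}

(a) The set $N^d$ maximizes $r$ by Theorem~\ref{thm:strong}(b). If $r(A)=s^*$,
then $A$ attains $\min_Bq_B(s^*)=0$, so it contains every $i$ with $d_i<d^*$.
When shares are sorted, $N^d=\{1,\dots,k\}$ for some $k\ge1$.

(b) Sum Theorem~\ref{thm:strong}(a) over $N^d$.

(c) Note that $c(r(N))=\frac{n-1}{n^2}V$. If $N^d=N$, then $s^*=r(N)$, so
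$d_{\max}<d^*=c(r(N))$. Conversely, if $d_{\max}<c(r(N))$, then $s=r(N)$ solves
\eqref{eq:total}, whose right side is $n\,c(r(N))=r(N)$. Hence $s^*=r(N)$ and
$d^*>d_{\max}$. \qed

\end{document}
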